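# UNIFORM CONFIDENCE BANDS FOR REGRESSION QUANTILES WITHOUT RANK INVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a conditional quantile curve in the model $Y=A_0+A_1X+\dots+A_pX^p$, whose random coefficients are independent of the scalar $X$. The variables $X$ and $Y$ have known bounds, and the design density is Lipschitz and positive. The conditional density is Hölder of order $s-1\in(0,1]$ and positive at the quantile. The quantile curve need not have smoothness above $s$. We nevertheless obtain asymptotically exact uniform confidence bands, on inner intervals, with width of order $\log n/\sqrt n$. The one-sided maximal deviation does not follow the law of Bickel and Rosenblatt: its limit is the randomly shifted Gumbel law of a log-correlated field. We also find the exact local minimax constant for uniform estimation and for the width of a band, at laws whose coefficient density is locally bounded away from zero inside a known convex support.

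**Mathematics Subject Classification.** 62G08, 62G15, 60G70.

**Keywords and phrases.** Uniform confidence bands, conditional quantiles, random coefficients, log-correlated fields.

## 1. INTRODUCTION

Let $Y$ be a real response, $X$ a real covariate and $Q(\alpha|x)$ the conditional quantile function. Sabbah [21] motivates confidence bands for $Q$ by the representation

$$Y=Q(U|X),\tag{1.1}$$

where $U$ is uniform and independent of $X$. If $x\mapsto Q(U|x)$ is read as the response curve of an individual, then two individuals never exchange ranks. Under this rank invariance, polynomial responses give polynomial quantile curves, which the regression quantiles of Koenker and Bassett [17] estimate at the rate $n^{-1/2}$. Without it, one has the random coefficient model

$$Y=G(X),\qquad G(x)=A_0+A_1x+\dots+A_px^p,\tag{1.2}$$

where $G$ is independent of $X$ and has an unknown law.

Once curves may cross, the quantile function is nonparametric, even for $p=1$. Take any differentiable $q$ on $[-2,2]$ with $|q|,|q'|\le1/8$. Let $S$ be a fair sign. Independently, let $T$ have a smooth density supported by $[-2,2]$ and positive on $[-1,1]$. For the random line $G(x)=q(T)+S(x-T)/4$, the difference $G(x)-q(x)$ has the sign of $S(x-T)$. The conditional median is therefore $q$. If $q'$ is Hölder of order $s-1$, so is the conditional density. Theory based on the smoothness of the quantile curve then gives bands of width at best $(\log n/n)^{s/(2s+1)}$, the rate of Stone [22].

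Our first contribution is a limit law and a confidence band for (1.2). We assume bounded variables, a positive Lipschitz design density, and a conditional density that is Hölder of order $s-1\in(0,1]$ and positive at the quantile. The band has asymptotically exact coverage, uniformly over the model, and width of order $\log n/\sqrt n$. The error of a kernel estimator lives at a single scale. Here all scales contribute equally, and the error is a log-correlated field.

Our second contribution is the exact size of the narrowest band, in the local minimax sense. Suppose that $G$ lies in a known compact convex set $\Theta$. Let $\Delta(x,y)$ be the length of the interval of admissible slopes

$$\{G'(x):\ G\in\Theta,\ G(x)=y\}.$$

Write $Q(x)=Q(\alpha|x)$, and let $f_X$ and $f(y|x)$ be the design and conditional densities. Near laws whose coefficient density is locally bounded away from zero inside $\Theta$, the optimal half-width is

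$$w_n(x)=\frac1{2\pi s}\left(\frac{\Delta(x,Q(x))}{f_X(x)f(Q(x)|x)}\right)^{1/2}\frac{\log n}{\sqrt n}.\tag{1.3}$$

Giving up rank invariance thus costs exactly one logarithm. Smoothness affects only the constant, and the usual factor $\alpha(1-\alpha)$ is absent.

Limit laws for maximal deviations go back to Bickel and Rosenblatt [6]. For conditional quantiles, Härdle and Song [14] treat local constant fits and Sabbah [21] treats local polynomial fits. Belloni *et al.* [2] and Cattaneo *et al.* [7] develop uniform inference for series and partitioning estimators. All of these rely on the smoothness of the target curve, as does the exact minimax constant of Korostelev [18] for Gaussian regression. Work on random coefficients has mainly concerned their distribution [4, 15, 16], whose recovery is severely ill-posed when $X$ is bounded [13]. Beran [3] derived prediction intervals from consistent estimates of it. We know of no earlier limit law or optimal uniform band for the quantile curves of (1.2).

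Several tools are borrowed. The polynomial form of the conditional moments was used by Beran and Hall [4]; its counterpart in tomography is the bowtie spectrum [20]. The Gaussian extreme value theorem is due to Ding, Roy and Zeitouni [10]. The lower bound uses a truncation from the theory of Gaussian multiplicative chaos [5], related to the detection of a path in a tree [1]. Its prior is adapted from the binary tree mechanism of differential privacy [12].

We observe i.i.d. copies $(X_i,Y_i)$, $i=1,\dots,n$, rescaled to lie in $[-1,1]^2$. The degree $p\ge1$, the level $\alpha\in(0,1)$ and a compact interval $\mathcal X_0\subset(-1,1)$ are fixed. For the estimator $\widehat Q$, scale $\sigma$ and resolution $N$ defined below, the limit law reads

$$\mathbb P\left(\sup_{x\in\mathcal X_0}\frac{\sqrt n\,(\widehat Q(x)-Q(x))}{\sigma(x)}-b_N\le t\right)\to\mathbb E\exp\left(-\mathcal Ze^{-\sqrt2\,t}\right),\tag{1.4}$$

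where $\mathcal Z$ is a positive random variable and

$$b_N=\sqrt2\log N-\frac3{2\sqrt2}\log\log N.$$

Section 2 constructs the estimator and states the results. The assumptions and proofs are in the Appendix.

## 2. MAIN RESULTS

We begin with the estimator and its Bahadur representation. Let $\mathcal P$ be the set of laws satisfying Assumptions A.1–A.3. Put

$$N=\lceil n^{1/(2s)}\log n\rceil,\qquad M=N\log n,\qquad J=\lceil n^{3/4}\rceil.$$

Fix an even $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Throughout, $x=\cos\theta$ and $y=\cos\varphi$ with $\theta,\varphi\in[0,\pi]$.

Let $T_m$ be the Chebyshev polynomials and $\mu_m(x)=\mathbb E\,T_m(G(x))$. The smoothed Fourier series of the conditional distribution function $F(y|x)$ is

$$F_M(y|x)=1-\frac\varphi\pi-\frac2\pi\sum_{m\ge1}\chi(m/M)\frac{\sin m\varphi}{m}\mu_m(x).$$

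Under (1.2), $\mu_m$ is a polynomial of degree at most $pm$. Hence $\mu_m(\cos\theta)\sin\theta$ is a sine polynomial of degree at most $pm+1$. Expanding it gives the exact identity

$$F_M(y|x)=1-\frac\varphi\pi+\iint_{[-1,1]^2}K_{x,y}(x',y')f(y'|x')\,dy'dx',\tag{2.1}$$

where

$$K_{x,y}(\cos t,\cos u)=-\frac4{\pi^2\sin\theta}\sum_{m\ge1}\frac{\chi(m/M)}m\sin m\varphi\,\cos mu\sum_{k=1}^{pm+1}\sin k\theta\,\sin kt.$$

Split $[-1,1]$ into $J$ equal bins. Pair the observations whose $X_i$ fall in the same bin, in the order of their indices, and discard any unpaired one. Let $\widehat f_X$ be the histogram that equals, on each bin, $J/(2n)$ times the retained count. Set $\omega_i=1/(n\widehat f_X(X_i))$ for retained observations and $\omega_i=0$ otherwise. Define

$$\widehat F(y|x)=1-\frac\varphi\pi+\sum_{i=1}^n\omega_iK_{x,y}(X_i,Y_i),\qquad\widetilde Q(x)=\inf\{y\in[-1,1]:\widehat F(y|x)\ge\alpha\},$$

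and let $\widehat f(x)=\partial_y\widehat F(\widetilde Q(x)|x)$.

Take $N$ equispaced nodes $x_0,\dots,x_{N-1}$ that include the endpoints of $\mathcal X_0$, with mesh $h$. For a function $g$, let $\mathcal Ag$ be the piecewise linear function whose value at $x_\nu$ is the average of $g$ over $[x_\nu-h/2,x_\nu+h/2]$. Our estimator is

$$\widehat Q=\mathcal A\widetilde Q.$$

Let $\mathcal B$ be the $\sigma$-field generated by the bin labels of the $X_i$, and set

$$Z_n(x)=-\frac{\sqrt n}{f(Q(x)|x)}\sum_{i=1}^n\omega_i\Big\{K_{x,Q(x)}(X_i,Y_i)-\mathbb E\big[K_{x,Q(x)}(X_i,Y_i)\mid\mathcal B\big]\Big\}.$$

Below, $\mathcal X_1$ is the neighbourhood of $\mathcal X_0$ from Assumption A.3.

**Lemma 2.1.** *Under Assumptions A.1–A.3, $Q$ is continuously differentiable on $\mathcal X_1$ with $|Q'|\le C$. With probability tending to one uniformly over $\mathcal P$,*

$$\sup_{\mathcal X_0}\big|\sqrt n(\widehat Q-Q)-\mathcal AZ_n\big|\le C(\log n)^{1-s},$$

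*and, for all $x\in\mathcal X_1$,*

$$|Z_n(x)|+\sqrt n\,|\widetilde Q(x)-Q(x)|\le C\log n,\qquad|\widehat f(x)-f(Q(x)|x)|+|\widehat f_X(x)-f_X(x)|\le n^{-c}.$$

The scale of $Z_n$ is given by

$$\sigma^2(x)=\frac{\overline\Delta(x,Q(x))}{2\pi^2f_X(x)f(Q(x)|x)},\qquad\overline\Delta(x,y)=2p\left(\frac{1-y^2}{1-x^2}\right)^{1/2}.$$

**Theorem 2.2.** *For each law satisfying Assumptions A.1–A.3, there is a positive random variable $\mathcal Z$ such that (1.4) holds for all $t$. The same limit holds for $Q-\widehat Q$. Its upper tail has exact order $te^{-\sqrt2t}$, so it is not a Gumbel law.*

The law of $\mathcal Z$ may depend on the unknown distribution, so we calibrate the band with multipliers. Let $\widehat\sigma$ be $\sigma$ with $\widetilde Q$, $\widehat f$ and $\widehat f_X$ plugged in. Independently for each pair $\{i,i'\}$, draw a standard normal $V_i$ and put $V_{i'}=-V_i$. Define

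$$Z_n^*(x)=\frac{\sqrt n}{\widehat f(x)}\sum_iV_i\,\omega_iK_{x,\widetilde Q(x)}(X_i,Y_i).$$

Let $\widehat c_\lambda$ be the $(1-\lambda)$-quantile of $\sup_{\mathcal X_0}|\mathcal A(Z_n^*/\widehat\sigma)|$ given the data.

**Theorem 2.3.** *Under Assumptions A.1–A.3, for $0<\lambda<1$,*

$$\sup_{P\in\mathcal P}\left|\mathbb P\left(|\widehat Q(x)-Q(x)|\le\frac{\widehat c_\lambda\widehat\sigma(x)}{\sqrt n}\ \text{ for all }x\in\mathcal X_0\right)-(1-\lambda)\right|\to0.$$

*For each $P\in\mathcal P$, $\widehat c_\lambda=b_N+O_{\mathbb P}(1)$.*

The half-width of this band is asymptotic to (1.3) with $\overline\Delta$ in place of $\Delta$. Every $G\in\Theta$ satisfies the Bernstein–Szegő inequality $(1-x^2)G'(x)^2\le p^2(1-G(x)^2)$, so $\Delta\le\overline\Delta$. For example, if $\Theta$ consists of all lines bounded by one, then $\Delta(x,y)=2(1-\max(|x|,|y|))/(1-x^2)$.

The next theorem shows that a modified kernel attains $\Delta$, and that no method does better. Call $P_0\in\mathcal P$ *regular* if two conditions hold:

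- Assumption A.3 holds with a constant smaller than $L$.
- The coefficients have a Lebesgue density that is bounded away from zero on compact subsets of the interior of $\Theta$.

For large $L$, any smooth density that is positive exactly on that interior gives an example.

**Theorem 2.4.** *Let Assumptions A.1–A.3 hold and let $0<\epsilon<1$.*

*(i) There is an estimator $\widehat Q_\epsilon$ such that*

$$\sup_{P\in\mathcal P}\mathbb P\left(\sup_{\mathcal X_0}\frac{|\widehat Q_\epsilon-Q|}{w_n}>1+\epsilon\right)\to0.$$

*(ii) Let $P_0$ be regular and let $I\subset\mathcal X_0$ be an interval of positive length. There are sets $\mathcal P_n\subset\mathcal P$, with the design density of $P_0$ and conditional densities converging uniformly to that of $P_0$, such that*

$$\inf_{\overline Q}\sup_{P\in\mathcal P_n}\mathbb P\left(\sup_I\frac{|\overline Q-Q|}{w_n}\ge1-\epsilon\right)\to1.$$

*The infimum is over all estimators.*

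Let $\widehat w_n$ be the plug-in version of $w_n$.

**Corollary 2.5.** *In the setting of Theorem 2.4, the band $\widehat Q_\epsilon\pm(1+2\epsilon)\widehat w_n$ has coverage tending to one uniformly over $\mathcal P$. Conversely, consider any band with coverage at least $1-\lambda-o(1)$ uniformly over $\mathcal P$. Under some $P_n\in\mathcal P_n$, with probability at least $1-\lambda-o(1)$, the supremum over $I$ of its half-width divided by $w_n$ is at least $1-\epsilon$.*

We end with two remarks. First, the band of Corollary 2.5 tuned to $s_0>1$ remains valid for every $s\in[s_0,2]$, and loses only the factor $s/s_0<2$. In Hölder regression, unknown smoothness costs a power of $n$ (Low [19]). Second, Theorem 2.2 is one-sided and concerns $\widehat Q$. We do not derive a limit law for $\widehat Q_\epsilon$.

## APPENDIX A. ASSUMPTIONS AND PROOFS

Fix $s\in(1,2]$ and $L>1$. The positive constants $c,C$ may change at each occurrence, and do not depend on $n$ or on $P\in\mathcal P$. Inequalities are meant for large $n$.

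**Assumption A.1.** $X$ takes values in $[-1,1]$, where it has an $L$-Lipschitz density $f_X\ge1/L$.

**Assumption A.2.** $Y=G(X)$, where $G$ is independent of $X$ and takes values in $\Theta$. The set $\Theta$ is compact and convex, with nonempty interior in the space of polynomials of degree at most $p$. Its elements are bounded by one on $[-1,1]$.

**Assumption A.3.** Each $G(x)$ has a density $f(\cdot|x)$. On $[-1,1]^2$, the function $f$ is bounded by $L$ and is Hölder with exponent $s-1$ and constant $L$. Moreover $f(Q(x)|x)\ge1/L$ on a fixed compact interval $\mathcal X_1\subset(-1,1)$ whose interior contains $\mathcal X_0$.

One may take for $\Theta$ all polynomials of degree at most $p$ bounded by one. No smoothness of $Q$ is assumed. Since $f\le L$, the point $Q(x)$ is at distance at least $c_0=\min(\alpha,1-\alpha)/L$ from both ends of $\{G(x):G\in\Theta\}$. Since $s>1$, we have $M/\sqrt n\le n^{-c}$.

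*The design.* By Bernstein's inequality, with probability tending to one,

$$\sup|\widehat f_X/f_X-1|\le n^{-1/9}.\tag{A.1}$$

In the upper bounds we condition on $\mathcal B$ and work on this $\mathcal B$-measurable event. The observations are then independent. Each $X_i$ has density $(J/2)(1+O(1/J))$ on its bin.

*The kernel.* Let $z=(t,u)$ range over the torus $\mathbb T^2=[-\pi,\pi]^2$, and let $D_r(t)=\sum_{|k|\le r}e^{ikt}$. Put

$$H_M(z)=\frac1{2\pi^2}\sum_{m\ge1}\frac{\chi(m/M)}m\sin(mu)D_{pm+1}(t)=\frac1{4\pi^2}\sum_{m\ne0}\sum_{|k|\le p|m|+1}\frac{\chi(m/M)}{im}e^{i(kt+mu)}.$$

The product formulas for sines and cosines give

$$K_{x,y}(\cos t,\cos u)=-\frac1{\sin\theta}\sum_{\iota,\iota'=\pm1}\iota\,H_M(\theta-\iota t,\varphi-\iota'u).\tag{A.2}$$

Let $\partial^j$ be any derivative of order $j\le2$ in $(\theta,\varphi)$. Summing the coefficients and using Parseval's identity gives, for $x\in\mathcal X_1$,

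$$\|\partial^jK_{x,y}\|_\infty\le CM^{1+j},\qquad\|\partial^jK_{x,y}\|_2\le CM^j\sqrt{\log n}.\tag{A.3}$$

Write $\|r\|$ for the distance from $r$ to $2\pi\mathbb Z$. We also need the bound

$$|H_M(z)|\le C\,\frac{\ell(z)}{|z|},\qquad\ell(z)=\sum_\pm\log\frac{2\pi}{\|u\pm pt\|}.\tag{A.4}$$

To prove it, let $E(r)=\sum_{m\ge1}\chi(m/M)e^{imr}/m$. Abel summation gives $|E(r)|\le C\log(2\pi/\|r\|)$ and $|E'(r)|\le C/\|r\|$. Moreover,

$$H_M(z)=\frac{\operatorname{Re}\{e^{-3it/2}E(u-pt)-e^{3it/2}E(u+pt)\}}{4\pi^2\sin(t/2)}.$$

If $|u|\le2p|t|$, the bound on $E$ gives (A.4). Otherwise the mean value theorem bounds the numerator by $C|t|/|u|$, which again gives (A.4). The formula also shows that $H_M$ converges almost everywhere as $M\to\infty$. Note that $\ell$ belongs to every $L^q$, $q<\infty$.

Finally, write $a=(\theta,\varphi)$ and

$$W(t,u)=\frac{f(\cos u|\cos t)}{f_X(\cos t)}\,|\sin t\,\sin u|.$$

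This function is even in each variable and Hölder of order $s-1$ on $\mathbb T^2$.

### A.1. Proof of Theorem 2.2

The main step is the following covariance expansion, proved in Section A.6.

**Lemma A.4.** *For each $P\in\mathcal P$ there is a continuous function $g$ on $\mathcal X_1^2$ such that, uniformly in $x\ne x'$ and on the event (A.1),*

$$\frac{\operatorname{Cov}(Z_n(x),Z_n(x')\mid\mathcal B)}{\sigma(x)\sigma(x')}=-\log|x-x'|+g(x,x')+O\big((M|x-x'|)^{-1/2}\big)+o(1).$$

*The function $g$, the implied constant and the $o(1)$ term are bounded uniformly over $\mathcal P$.*

Put $S_\nu=\mathcal A(Z_n/\sigma)(x_\nu)$. The function $\sigma$ is Hölder and bounded away from zero. Lemma 2.1 therefore gives

$$\sup_{\mathcal X_0}\big|\sqrt n(\widehat Q-Q)/\sigma-\mathcal A(Z_n/\sigma)\big|=o_{\mathbb P}(1),\tag{A.5}$$

uniformly over $\mathcal P$. The extreme values of $\mathcal A(Z_n/\sigma)$ are those of $(S_\nu)$.

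Average Lemma A.4 over two cells. Since $Mh\to\infty$,

$$\operatorname{Cov}(S_\nu,S_{\nu'}\mid\mathcal B)=\log(1/h)+\beta(\nu-\nu')+g(x_\nu,x_{\nu'})+o(1)\tag{A.6}$$

uniformly in $\nu,\nu'$. Here $\beta(j)=-\int_0^1\!\int_0^1\log|j+r-r'|\,dr\,dr'$, so $\beta(j)+\log|j|\to0$ as $|j|\to\infty$. In particular, the variances are $\log N+O(1)$ uniformly over $\mathcal P$.

We use three results on centred vectors of dimension $d\le n$ whose coordinate variances lie in $[1/2,2]$.

- **(G1)** [9, Prop. 2.1]. Suppose the vector is a sum of $n$ independent centred terms with coordinates bounded by $n^{-c}$. Then its probabilities of rectangles differ uniformly by $o(1)$ from those of the Gaussian vector with the same covariance.
- **(G2)** [8, Thm. 2]. If the covariances of two Gaussian vectors differ entrywise by at most $n^{-c}$, the distribution functions of their maxima differ uniformly by $o(1)$.
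- **(G3)** [9, Lem. A.1]. The distribution function of the maximum of a Gaussian vector is Lipschitz with constant $C\sqrt{\log d}$.

By (A.3), the summands of $S_\nu$ are $O(M/\sqrt n)$. Applying (G1) to $(S_\nu/\sqrt{\log N})$, we may replace $(S_\nu)$ by a Gaussian vector with covariance (A.6).

We now invoke Ding, Roy and Zeitouni [10, Thms. 1.3 and 1.4, and the tail bounds in Sects. 1–2], in the following special case of their hypotheses (A.0)–(A.3). Consider centred Gaussian vectors indexed by $0\le\nu<N$, with covariance

$$\log N+\beta(\nu-\nu')+g_0(\nu/N,\nu'/N)+o(1)$$

uniformly, where $g_0$ is continuous on $[0,1]^2$. Then the maximum minus $b_N$ converges to a law of the form (1.4), with upper tail of exact order $te^{-\sqrt2t}$.

Interlacing two such sequences shows that the limit depends only on $\beta$ and $g_0$. By (A.6), it is therefore the same along all sequences of bin labels satisfying (A.1), and the conditioning can be removed. The limit is continuous, so (A.5) gives (1.4). Symmetry of the Gaussian vector gives the statement for $Q-\widehat Q$. ∎

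### A.2. Proof of Theorem 2.3

Abbreviate $K_i=K_{x,y}(X_i,Y_i)$ and $K_i'=K_{x',y'}(X_i,Y_i)$. Given the data, the field $\sqrt n\sum_iV_i\omega_iK_i$ has covariance

$$\widehat C=n\sum_{\text{pairs }\{i,i'\}}\omega_i^2(K_i-K_{i'})(K_i'-K_{i'}').$$

The members of a pair are i.i.d. given $\mathcal B$. Hence $C_n=\mathbb E[\widehat C\mid\mathcal B]$ is the conditional covariance of $\sqrt n\widehat F$.

By (A.3), the independent terms of $\widehat C$ are $O(M^2/n)$, and their variances sum to $O(M^2\log n/n)$. Apply Bernstein's inequality on a grid of polynomial size, and use (A.3) between grid points. This gives $\sup|\widehat C-C_n|\le n^{-c}$ with probability tending to one.

The function $C_n$ is Lipschitz in $(\varphi,\varphi')$ with constant $CM\log n$. Replacing $\widetilde Q$ by $Q$ thus changes it by $O(M\log^2n/\sqrt n)$. The relative errors of $\widehat f$ and $\widehat\sigma$ are $O(n^{-c})$, while $|C_n|\le C\log n$. Consequently the covariances of $\mathcal A(Z_n^*/\widehat\sigma)(x_\nu)$ and of $S_\nu$ differ by at most $n^{-c}$.

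Let $\Lambda_n$ be the distribution function, given $\mathcal B$, of the Gaussian version of $\max_\nu|S_\nu|$. Apply (G1)–(G3) to $(S,-S)/\sqrt{\log N}$. By (G3), $\Lambda_n$ is $C$-Lipschitz. By (G2), with probability tending to one, $\widehat c_\lambda$ lies between two $\mathcal B$-measurable quantiles of $\Lambda_n$ of orders $1-\lambda\pm o(1)$.

Now (G1), (A.5) and $\widehat\sigma/\sigma=1+O(n^{-c})$ give the coverage statement. All these bounds are uniform over $\mathcal P$. The last claim holds because both one-sided Gaussian maxima are tight around $b_N$. ∎

### A.3. Proof of Theorem 2.4(i)

We remove from the kernel the frequencies that correspond to inadmissible slopes.

*The modified kernel.* Put $\phi_G(t)=\arccos G(\cos t)$. If $G(x)=y\in(-1,1)$, then $\phi_G'(\theta)=G'(x)\sin\theta/\sin\varphi$. Let $\mathcal O$ be the set of $(\theta,\varphi,v)\in(0,\pi)^2\times(-p,p)$ for which no $G\in\Theta$ has $\phi_G(\theta)=\varphi$ and $\phi_G'(\theta)=v$. It is open because $\Theta$ is compact.

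For $\eta=2^{-j}$, choose a smooth $\zeta$ with values in $[0,1]$. We require $\zeta=0$ within distance $\eta$ of $\mathcal O^c$, and $\zeta=1$ at distance at least $2\eta$. The continuous functions

$$\Delta_\eta(x,y)=\frac{\sin\varphi}{\sin\theta}\left(2p\eta+\int_{-p}^p(1-\zeta(a,v))^2dv\right)$$

decrease to $\Delta(x,y)$ as $j\to\infty$.

Consider the compact set of $(x,y)$ with $x\in\mathcal X_1$ and $[y-c_0/2,y+c_0/2]\subset\{G(x):G\in\Theta\}$. There the hyperplane $\{G:G(x)=y\}$ meets the interior of $\Theta$. Its section with $\Theta$ therefore varies continuously, and $\Delta$ is continuous and positive. By Dini's theorem, we can fix $\eta$ such that $\Delta_\eta\le(1+\epsilon)\Delta$ on this set.

Define

$$R_a(z)=\frac1{4\pi^2}\sum_{m\ne0}\sum_k\frac{\chi(m/M)\,(1-\chi(m/M^\eta))}{im}\,\zeta(a,-k/m)\,e^{i(kt+mu)},$$

$$K^\eta_{x,y}(\cos t,\cos u)=K_{x,y}(\cos t,\cos u)+\frac{\chi(4|a-z|/\eta)\,R_a(a-z)}{\sin\theta},\qquad z\in[0,\pi]^2.$$

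Let $\widehat Q_\epsilon$ and $Z_n^\eta$ be $\widehat Q$ and $Z_n$ computed with $K^\eta$. This kernel still satisfies (A.3) and vanishes for $y=\pm1$.

*Bias.* Integrate the added term along the curve $z=(t,\phi_G(t))$ against $\sin t\,dt$, for some $G\in\Theta$. Take $(k,m)$ with $(a,-k/m)$ in the support of $\zeta$. On the support of the cutoff we have $|a-z|\le\eta/2$, while $(z,\phi_G'(t))\notin\mathcal O$. Hence

$$|k+m\phi_G'(t)|\ge\eta|m|/2.$$

On this support $\sin\phi_G$ is bounded away from zero, so every derivative of $\phi_G$ is bounded uniformly over $\Theta$. Repeated integration by parts shows that the $(k,m)$ term is $O(|m|^{-r})$ for every $r$.

Only $|m|\ge M^\eta$ and $|k|\le p|m|$ occur, so the sum is $O(1/n)$. The same argument applies after one derivative in $\varphi$. Averaging over $G$, we see that (2.1) and its $\varphi$-derivative hold for $K^\eta$ with error $O(1/n)$. The proof of Lemma 2.1 uses no other property of the kernel, so that lemma holds for $\widehat Q_\epsilon$.

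*Variance.* By (A.4), $\||z|H_M\|_2\le C$, and the three reflected terms of (A.2) are bounded in $L^2([0,\pi]^2)$ when $y=Q(x)$. The first differences of the Fourier coefficients of $R_a$ are $O(m^{-2})$. Parseval's identity then gives $\||z|R_a\|_2\le C$, so dropping the cutoff changes the $L^2$ norm by $O(1)$.

By Hölder's inequality, $\int(H_M-R_a)^2|z|^{s-1}dz=o(\log n)$. Therefore

$$\int_{[0,\pi]^2}(K^\eta_{x,Q(x)})^2\,W\le\frac{W(a)}{\sin^2\theta}\|H_M-R_a\|_2^2+o(\log n).$$

Treating $|m|\le2M^\eta$ separately, Parseval's identity and a Riemann sum in $k/m$ give

$$\|H_M-R_a\|_2^2\le\frac{\log M}{2\pi^2}\left(2p\eta+\int_{-p}^p(1-\zeta(a,v))^2dv\right)+C.$$

Let $\sigma_*$ be $\sigma$ with $\Delta$ in place of $\overline\Delta$. We have shown that

$$\operatorname{Var}(Z_n^\eta(x)\mid\mathcal B)\le(1+\epsilon+o(1))\,\sigma_*^2(x)\log N.$$

The functions $\sigma_*$ are equicontinuous over $\mathcal P$ and bounded away from zero. The same bound therefore holds for $\mathcal AZ_n^\eta$ at the nodes. Its summands are $O(n^{-c})$ and $(1+2\epsilon/3)^2>1+\epsilon$. Bernstein's inequality gives

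$$\mathbb P\big(|\mathcal AZ_n^\eta(x_\nu)|>(1+2\epsilon/3)\sqrt2\,\sigma_*(x_\nu)\log N\ \big|\ \mathcal B\big)\le N^{-1-c}.$$

Sum over $\nu$ and apply Lemma 2.1. The result follows from $\sqrt n\,w_n\sim\sqrt2\,\sigma_*\log N$. ∎

### A.4. Proof of Theorem 2.4(ii)

We construct spikes that move $Q$ by almost $w_n$ and cannot be detected when their location is random. We then use a prior that is almost invariant under adding a spike. Quantities under $P_0$ carry the index $0$. Fix $\eta<\epsilon/4$.

*Step 1: the spikes.* Take $x_*$ interior to $I$ and put $y_*=Q_0(x_*)$, $\Delta_*=\Delta(x_*,y_*)$. Consider the open convex set of $(b_1,\dots,b_p)$ for which $y_*+\sum_kb_k(\cdot-x_*)^k$ is interior to $\Theta$. Its projection on $b_1$ has length $\Delta_*$.

Take a segment in this set whose projection has almost that length. Delete a short piece around $b_1=Q_0'(x_*)$, and mollify the uniform law on the rest. This gives a smooth density $\rho$, compactly supported in the set and away from $\{b_1=Q_0'(x_*)\}$. Let $\rho_r$ be the density of $b_1+b_2r+\dots+b_pr^{p-1}$ under $\rho$. It is jointly smooth in $r$ and its argument, and we can arrange that

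$$\|\rho_0\|_2^2\le(1+\eta)/\Delta_*.$$

We may shrink $I$ around $x_*$ as needed, independently of $n$. In this proof, $x_1,\dots,x_{N_1}$ is a grid of $I$ with mesh $\delta=|I|/N_1$, where $N_1$ is a power of two and

$$\delta\asymp n^{-(1-\eta)/(2s)},\qquad\delta_0=n^{-\eta/(2s)}.$$

Choose $\kappa_0$ smooth, even and supported by $[-1,1]$, with $\kappa_0(0)=1$ and nonnegative Fourier transform. Put

$$\kappa(t)=\int_\delta^{\delta_0}\kappa_0(t/\tau)\,\frac{d\tau}\tau.$$

Then $\kappa(t)=\log(\delta_0/\delta)+O(1)$ for $|t|\le\delta$. Differentiating under the integral gives

$$|\kappa|\le C\log n,\qquad|\kappa'(t)|\le\frac C{\delta+|t|},\qquad|\kappa''(t)|\le\frac C{(\delta+|t|)^2},\qquad\|\kappa\|_1\le C\delta_0.$$

The Fourier transform satisfies $|\xi\hat\kappa(\xi)|\le\int_0^\infty\hat\kappa_0=\pi$.

Write a polynomial as $Q_0(x_j)+\sum_{k=0}^pb_k(\cdot-x_j)^k$. In these coordinates, which have unit Jacobian, let $\Sigma_j$ be the signed measure with density

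$$\frac A{\sqrt n}\,\kappa'(b_0)\,\rho(b_1,\dots,b_p),\qquad A=\frac{1-\eta}\pi\left(\frac{\Delta_*f_0(y_*|x_*)}{f_X(x_*)}\right)^{1/2}.$$

It has total mass zero. All the $\Sigma_j$ are supported in one compact subset of the interior of $\Theta$. Adding $\Sigma_j$ to the law of $G$ adds $An^{-1/2}\Psi_j$ to $F$, where

$$\Psi_j(x,y)=\int\kappa\big(y-Q_0(x_j)-rv\big)\rho_r(v)\,dv,\qquad r=x-x_j.$$

Put $\psi_j=\partial_y\Psi_j$. Bounding each integral through both the sup norm and the $L^1$ norm of $\kappa$, $\kappa'$ or $\kappa''$ gives

$$|\Psi_j|\le\frac{C\delta_0}{|r|},\qquad|\psi_j|\le\frac{C\log n}{\delta+|r|},\qquad|\nabla\psi_j|\le\frac C{\delta(\delta+|r|)}.\tag{A.7}$$

By Plancherel's identity, $\int\psi_j^2dy=(2\pi)^{-1}\int|\xi\hat\kappa(\xi)|^2|\hat\rho_r(r\xi)|^2d\xi$. Therefore

$$\int\psi_j^2\,dy\le\min\left\{\frac{\pi^2\|\rho_r\|_2^2}{|r|},\ \frac C\delta,\ \frac{C\delta_0^2}{|r|^3}\right\}.\tag{A.8}$$

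*Step 2: the alternatives.* Let $\mathcal U$ be the set of $\mathbf u\in\mathbb R^{N_1}$ with $\max_j|\sum_{i\ge j}u_i|\le\log^4n$. Define $P_{\mathbf u}$ by subtracting $\sum_ju_j\Sigma_j$ from the law of $G$ under $P_0$. Set $\mathcal P_n=\{P_{\mathbf u}:\mathbf u\in\mathcal U\}$. We check that $\mathcal P_n\subset\mathcal P$.

Suppose $G$ lies in the support of some $\Sigma_j$. By the choice of $\rho$, and because $I$ is short, $|G'-Q_0'|\ge c$ on $I$. The numbers $G(x_i)-Q_0(x_i)$ are then $c\delta$-separated. So the density of $\sum_ju_j\Sigma_j$ is $O(\log^5n/(\delta\sqrt n))=o(1)$, and $P_{\mathbf u}$ is a probability law because $P_0$ is regular.

Summing (A.7) over the grid bounds $|f_{\mathbf u}-f_0|$ by $C\log^6n/(\delta\sqrt n)$, and its gradient by $1/\delta$ times that. Its Hölder norm of order $s-1$ is thus $O(n^{-1/2}\delta^{-s}\log^6n)=o(1)$.

Now view $\Psi_j(x,y)$ as a function of the location $x_j\in I$. It is $O(\log n)$ and its derivative is $O(\log n/(\delta+|r|))$. Its total variation is therefore $O(\log^2n)$. Abel summation gives $|F_{\mathbf u}-F_0|\le Cn^{-1/2}\log^6n$, and hence

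$$\sup_{\mathcal X_1}|Q_{\mathbf u}-Q_0|\le Cn^{-1/2}\log^6n=o(\delta).\tag{A.9}$$

It follows that $P_{\mathbf u}\in\mathcal P$. Also, $w_n$ is the same under all $P_{\mathbf u}$ up to a factor $1+o(1)$.

Let $\mathbf e_j$ be the coordinate vectors. The next lemma is proved in Section A.7.

**Lemma A.5.** *For either sign, the total variation distance between $P_{\mathbf u}^{\otimes n}$ and $N_1^{-1}\sum_jP_{\mathbf u\pm\mathbf e_j}^{\otimes n}$ tends to zero. This holds uniformly over those $\mathbf u$ for which all $\mathbf u\pm\mathbf e_j$ belong to $\mathcal U$.*

*Step 3: the prior.* To each dyadic block $B\subset\{1,\dots,N_1\}$, attach an independent variable $U_B$, uniform on $[-\log^2n,\log^2n]$. Define $\mathbf u$ by

$$\sum_{i\ge j}u_i=\sum_{B\ni j}U_B,\qquad j=1,\dots,N_1.$$

These sums are $O(\log^3n)$. The set $\{1,\dots,j\}$ is a disjoint union of $O(\log n)$ dyadic blocks. Adding $\pm1$ to the corresponding $U_B$ adds $\pm\mathbf e_j$ to $\mathbf u$. So the laws of $\mathbf u$ and $\mathbf u\pm\mathbf e_j$ are at total variation distance $O(1/\log n)$.

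Fix an integer $R$. Draw independent uniform indices $j_1,\dots,j_R$ and fair signs $\varsigma_1,\dots,\varsigma_R$. Put $\mathbf u'=\mathbf u+\sum_l\varsigma_l\mathbf e_{j_l}$, and generate the data from $P_{\mathbf u'}$.

Up to $o(1)$ in total variation, the pair formed by $\mathbf u'$ and the data is independent of the indices and signs. Hence, for any estimator $\overline Q$, with probability at least $1-2^{-R}-o(1)$ some $l$ satisfies

$$\varsigma_l(\overline Q-Q_{\mathbf u'})(x_{j_l})\ge0.\tag{A.10}$$

With probability tending to one, the points $x_{j_l}$ are $\delta_0$-separated. In that case (A.7) gives, for $|y-Q_0(x_{j_l})|\le\delta$,

$$(F_{\mathbf u}-F_{\mathbf u'})(y|x_{j_l})=\varsigma_l\,n^{-1/2}\{A\log(\delta_0/\delta)+O(R)\}.$$

By (A.9), both quantiles lie in this range of $y$. Since $\log(\delta_0/\delta)\sim(1-2\eta)\log n/(2s)$ and $I$ is short,

$$\varsigma_l(Q_{\mathbf u'}-Q_{\mathbf u})(x_{j_l})\ge(1-3\eta)\,w_n(x_{j_l}).$$

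Together with (A.10), this gives $\sup_I|\overline Q-Q_{\mathbf u}|/w_n\ge1-\epsilon$ with probability at least $1-2^{-R}-o(1)$.

This last event depends only on $\mathbf u$ and the data. By Lemma A.5, applied $R$ times, its probability changes by $o(1)$ if the data are generated from $P_{\mathbf u}$ instead. None of the error terms depends on $\overline Q$. Letting $n\to\infty$ and then $R\to\infty$ proves the claim. ∎

#### A.4.1. Proof of Corollary 2.5

By Lemma 2.1 and the continuity of $\Delta$, $\widehat w_n/w_n\to1$ in probability, uniformly in $x$ and $P$. This gives the first statement. For the second, apply Theorem 2.4(ii) to the midpoint of the band. Whenever the band covers $Q$, its half-width is at least the error of its midpoint. ∎

### A.5. Proof of Lemma 2.1

Let $\Phi(\theta,\varphi)=F(\cos\varphi|\cos\theta)-1+\varphi/\pi$, extended to an odd periodic function of $\varphi$. Its derivative

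$$\partial_\varphi\Phi=1/\pi-f(\cos\varphi|\cos\theta)\,|\sin\varphi|$$

is Hölder of order $s-1$. For $\tau\ge1$, define $\Phi_\tau$ from $F_\tau$ in the same way. It is the convolution of $\Phi$ in $\varphi$ with an even Schwartz kernel of integral one and bandwidth $1/\tau$. Hence

$$|\Phi-\Phi_\tau|\le C\tau^{-s},\qquad|\partial_\varphi(\Phi-\Phi_\tau)|\le C\tau^{1-s}.\tag{A.11}$$

Because $\mu_m$ has degree at most $pm$, the difference $\Phi_{2\tau}-\Phi_\tau$ is a trigonometric polynomial of degree at most $4p\tau$ in both variables. By Bernstein's inequality for trigonometric polynomials [11, Chap. 4], its derivatives of order $j$ are $O(\tau^{j-s})$.

Summing over dyadic $\tau$ shows that $\nabla\Phi$ exists and is bounded. Its modulus of continuity is $O(t^{s-1}\log(1/t))$ as $t\to0$. By the implicit function theorem, the same holds for $Q'$ on $\mathcal X_1$. The operator $\mathcal A$ is local and reproduces affine functions, so

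$$\sup_{\mathcal X_0}|\mathcal AQ-Q|\le Ch^s\log(1/h)\le Cn^{-1/2}(\log n)^{1-s}.\tag{A.12}$$

Next let $j\in\{0,1\}$. By (2.1), (A.3) and the conditional density of the $X_i$,

$$\big|\partial_\varphi^j(\mathbb E[\widehat F\mid\mathcal B]-F_M)\big|\le CM^j\sqrt{\log n}/J.$$

The summands of $\partial_\varphi^j\widehat F$ are $O(M^{1+j}/n)$, with total variance $O(M^{2j}\log n/n)$. Apply Bernstein's exponential inequality on a polynomial grid, and use (A.3) between grid points. With probability tending to one,

$$\sup_{x\in\mathcal X_1,\ \varphi}\big|\partial_\varphi^j(\widehat F-\mathbb E[\widehat F\mid\mathcal B])\big|\le CM^j\log n/\sqrt n.$$

This bounds $Z_n$. With (A.11), it also gives $|\widehat F-F|\le C\log n/\sqrt n$, and $|\partial_y\widehat F-f|\le n^{-c}$ near the quantile curve.

The function $\widehat F(\cdot|x)$ is continuous and runs from $0$ to $1$, so $\widehat F(\widetilde Q(x)|x)=\alpha$. Since $f\ge1/(2L)$ near the curve, $|\widetilde Q-Q|\le C\log n/\sqrt n$. The bound on $\widehat f$ follows, and the bound on $\widehat f_X$ is (A.1).

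By the mean value theorem,

$$\sqrt n(\widetilde Q-Q)(x)=-\sqrt n\,\frac{\widehat F(Q(x)|x)-\alpha}{f(Q(x)|x)}\,(1+O(n^{-c}))=Z_n(x)+O\big(\sqrt nM^{-s}+n^{-c}\big).$$

Apply $\mathcal A$ and use (A.12). ∎

### A.6. Proof of Lemma A.4

Write $K=K_{x,Q(x)}$ and $K'=K_{x',Q(x')}$. Let $a,a'$ be the corresponding angle pairs, which stay in a compact subset of $(0,\pi)^2$. Call a term *tame* if it converges uniformly in $(x,x')$ to a continuous function. The bounds below use only (A.4) and the constants in the assumptions, so all tame terms are bounded uniformly over $\mathcal P$.

By (A.4) and dominated convergence, as $M\to\infty$:

- $H_M$ converges in $L^q$ for every $q<2$;
- $|z|^{s-1}H_M$ converges in $L^q$ for some $q>2$;
- away from the origin, $H_M$ converges in every $L^q$, $q<\infty$;
- $H_M$ converges in the norm $\|\int|\cdot|\,du\|_{L^2(dt)}$, because $\int\ell(z)|z|^{-1}du\le C|t|^{-1/4}$.

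*Reduction to a stationary term.* Put $\overline K(\cdot)=\int K(\cdot,y)f(y|\cdot)\,dy$, and let $\Pi$ denote averaging over the bins. By (A.1) and (A.3),

$$f(Q(x)|x)f(Q(x')|x')\operatorname{Cov}(Z_n(x),Z_n(x')\mid\mathcal B)=\int_{[0,\pi]^2}KK'W-\int_{-1}^1\frac{\Pi\overline K\ \Pi\overline K{}'}{f_X}+O(n^{-c}).$$

By the fourth convergence and continuity of translations, $x\mapsto\overline K$ converges uniformly to a continuous map into $L^2$. The contractions $\Pi$ tend to the identity uniformly on its compact range. So the second integral is tame.

Use (A.2) and the symmetries of $W$ to unfold the first integral. It equals

$$\frac1{\sin\theta\sin\theta'}\sum_{\iota,\iota'=\pm1}\iota\int_{\mathbb T^2}H_M(a-z)\,H_M(\theta'-\iota t,\varphi'-\iota'u)\,W(z)\,dz.$$

If $(\iota,\iota')\ne(1,1)$, the points $a$ and $(\iota\theta',\iota'\varphi')$ stay a fixed distance apart. The term is then tame, by Hölder's inequality and the first and third convergences.

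In the remaining term, $|W(z)-W(a)|\le C|z-a|^{s-1}$. By the first two convergences, replacing $W(z)$ by $W(a)$ makes a tame error.

Parseval's identity now shows that, up to tame terms, the normalized covariance is $\Xi(x,x')\Gamma_M(a-a')$, where

$$\Gamma_M(t,u)=\frac1{2p}\sum_{m\ge1}\frac{\chi(m/M)^2}{m^2}\cos(mu)D_{pm+1}(t),$$

$$\Xi(x,x')=\frac{p\,W(a)}{\pi^2\sin\theta\sin\theta'\,f(Q(x)|x)f(Q(x')|x')\,\sigma(x)\sigma(x')}.$$

The function $\Xi$ is Hölder, and $\Xi(x,x)=1$ by the definition of $\sigma$.

*The stationary term.* Let $\Gamma$ be the same series without $\chi$. Since $|D_{pm+1}(t)|\le C(m/|t|)^{1/2}$,

$$|\Gamma_M-\Gamma|\le C(M|t|)^{-1/2}.$$

Write $a-a'=(t,vt)$. The slope $v$ is bounded and continuous in $(x,x')$, including on the diagonal, because $Q$ is $C^1$.

For $t\ne0$ the series $\Gamma$ converges locally uniformly. The functions $D_{pm+1}(t)-2\sin(pmt)/t$ are continuous and uniformly bounded on $[-\pi,\pi]$. Hence, up to a continuous function of $(t,v)$, $\Gamma(t,vt)$ equals

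$$\frac{\mathrm{Cl}((p+v)t)+\mathrm{Cl}((p-v)t)}{2pt},\qquad\mathrm{Cl}(r)=\sum_{m\ge1}\frac{\sin mr}{m^2}.$$

Near zero, $\mathrm{Cl}(r)=-r\log|r|+r+O(r^3)$. So $\Gamma(t,vt)+\log|t|$ extends continuously to $t=0$.

Finally, $\log(|\theta-\theta'|/|x-x'|)$ and $(\Xi-1)\log|x-x'|$ extend continuously to the diagonal. This proves the lemma. ∎

### A.7. Proof of Lemma A.5

Expectations are taken under $P_{\mathbf u}$. Let $\ell_j=f_{\mathbf u\pm\mathbf e_j}/f_{\mathbf u}-1$ on the support of $\psi_j$, and $\ell_j=0$ elsewhere. Regularity of $P_0$ implies $f_0\ge c$ on that support. Hence $\sup|\ell_j|\to0$. Also $\mathbb E[\ell_j\mid X]=0$.

Put

$$\mathcal I_j(x)=nf_X(x)\,\mathbb E[\ell_j^2\mid X=x],\qquad r=x-x_j.$$

The function $\psi_j$ vanishes unless $|y-Q_0(x_j)|\le\delta_0+C|r|$. Use (A.8), the choices of $A$ and $\rho$, and the inequality $(1-\eta)^2(1+\eta)<1-\eta$. For $I$ and $r_0>0$ small enough, they give

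$$\mathcal I_j\le\frac{1-\eta}{|r|}\ \text{ if }|r|\le r_0,\qquad\mathcal I_j\le C\min\left\{\frac1\delta,\frac1{|r|},\frac{\delta_0^2}{|r|^3}\right\}\ \text{ for all }r.\tag{A.13}$$

Let $L_j=\prod_i(1+\ell_j(X_i,Y_i))$. Let $L_j^D$ be the same product restricted to $|X_i-x_j|>D$. Put $\gamma=1-\eta/2$, and let $\mathcal E_j$ be the event that

$$L_j^D\le D^{-\gamma}\quad\text{for all }D=2^l\delta\le\delta_0^{1/2},\ l\ge0.$$

*First moment.* Take $q=\eta/4$. Markov's inequality and a Taylor expansion of $(1+\ell_j)^{1+q}$ give

$$\mathbb P_{\mathbf u\pm\mathbf e_j}(L_j^D>D^{-\gamma})\le D^{q\gamma}\,\mathbb E(L_j^D)^{1+q}\le D^{q\gamma}\exp\left(\frac{q(1+q)+o(1)}2\int_{|r|>D}\mathcal I_j\right).$$

By (A.13), the integral is at most $2(1-\eta)\log(1/D)+C$. Since $(1+q)(1-\eta)<\gamma$, the bound is at most $CD^c$. Summing over $D$ gives $\mathbb E[L_j\mathbb I(\mathcal E_j)]\to1$, uniformly in $j$.

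*Close pairs.* Suppose $|x_j-x_k|\le\delta_0^{1/2}$. Choose $D=2^l\delta$ with $D\le\max(\delta,|x_j-x_k|)<2D$. By independence of the observations and the Cauchy–Schwarz inequality given $X$,

$$\mathbb E[L_j\mathbb I(\mathcal E_j)L_k]\le D^{-\gamma}\,\mathbb E\left[\frac{L_j}{L_j^D}L_k\right]\le D^{-\gamma}\exp\left(\int_{|x-x_j|\le D}(\mathcal I_j\mathcal I_k)^{1/2}dx\right)\le CD^{-\gamma}.$$

The last step uses the bound $C/\delta$ in (A.13) if $j=k$, and the bound $C/|r|$ otherwise. These pairs contribute $O(\delta_0^{(1-\gamma)/2})=o(1)$ to the average over $(j,k)$.

*Distant pairs.* Suppose $|x_j-x_k|>\delta_0^{1/2}$. Every $x$ is then at distance at least $\delta_0^{1/2}/2$ from one of the two points. By (A.13) and the Cauchy–Schwarz inequality,

$$\int(\mathcal I_j\mathcal I_k)^{1/2}dx\le C(\delta_0\log n)^{1/2}.$$

Hence $\mathbb E[L_jL_k]\le1+o(1)$.

The variable $N_1^{-1}\sum_jL_j\mathbb I(\mathcal E_j)$ thus has mean tending to one and second moment at most $1+o(1)$. It converges to one in $L^2$. It differs from the likelihood ratio $N_1^{-1}\sum_jL_j$ by a nonnegative variable of mean $o(1)$. The likelihood ratio therefore converges to one in $L^1$, which is the claim. ∎
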